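# The Price of Doubly Random Sampling in Large Scale Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a strongly convex average of $N$ functions whose variable is split into $B$ blocks. A method is doubly random if, like the random parallel stochastic algorithm (RAPSA), it evaluates the gradient of a random function on an independently drawn random block. Let $\kappa$ be the block condition number, and let $\chi\in[1,B]$ be the ratio of the smoothness of one term of the average to the block smoothness. Accelerated coordinate descent, which reads every function on each block it visits, needs $O(\sqrt\kappa)$ passes over the data per digit of accuracy. The best known doubly random methods need $O(\sqrt{\kappa\chi})$. We show that the optimal doubly random rate is $\sqrt\kappa\,\chi^{(N-2)/(4N-2)}$. Specifically: (i) No doubly random method is faster, even on quadratics. (ii) When $N\ge\ln\chi$, a variant of RAPSA attains this rate up to a constant factor. (iii) For every $N\ge2$, a recursive method attains it up to subpolynomial factors. Thus independent sampling has no polynomial cost for two functions, and it has one for three or more.

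## I. Introduction

Training a model on $N$ examples, or on $N$ shards of a data set, amounts to computing

$$x^*:=\arg\min_{x\in\mathbb R^p}F(x),\qquad F(x):=\frac1N\sum_{n=1}^Nf_n(x). \tag{1}$$

For problems in which $N$ and $p$ are both large, Mokhtari, Koppel and Ribeiro [1] split $x$ into $B$ blocks. In their algorithm, RAPSA, each processor draws a block $b$ and its own functions $f_n$, and moves along the partial gradients $\nabla_bf_n$. They prove that this nearly uncoordinated scheme converges. Here we determine what the lack of coordination costs.

We measure cost in evaluations of $\nabla_bf_n$, and call $NB$ evaluations a *pass*. Let $m$ be the strong convexity constant of $F$, let $L$ be its smoothness along one block, and let $R$ be the smoothness of one term $f_n/N$. Put

$$\kappa:=L/m,\qquad \chi:=R/L .$$

The ratio $\chi$ is large when features outnumber examples. For least squares with standard Gaussian features, equal blocks and $p\ge N$, it is of order $\min\{p/N,B\}$.

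Methods that sample only blocks read all $N$ functions on each block they visit. With acceleration they need $O(\sqrt\kappa)$ passes per digit [2]–[4], and they have parallel versions [5], [6]. Methods that sample only functions converge linearly once their variance is reduced [7], [8]. With acceleration they need $O(1+\sqrt{\kappa\chi})$ passes per digit [9], which is optimal for their oracle on ill-conditioned problems [10], [11].

Variance reduction has also been applied to methods that sample both [12]–[14]. The best rate we know in this class is that of Shen et al. [15], which is again $O(1+\sqrt{\kappa\chi})$. For $\chi\le1$ this is as good as coordinate descent. For $\chi>1$ it is worse by a factor $\sqrt\chi$, which can reach $\sqrt B$. A lower bound that holds for every way of choosing the pairs $(n,b)$ also applies to coordinate descent, so it cannot show that any part of this gap is real.

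We close the gap. For $\chi\ge1$, the optimal number of passes per digit for doubly random methods is

$$\sqrt\kappa\,\chi^{a_N},\qquad a_N:=\frac{N-2}{4N-2}. \tag{2}$$

The exponents are $a_2=0$, $a_3=1/10$, $a_4=1/7$, and they increase to $1/4$. We first give a variant of RAPSA (Section II) with rate $\sqrt\kappa\,\chi^{1/4}$, the geometric mean of the two singly random rates (Section III). We then prove that (2) is a lower bound for all doubly random methods, with no linear span assumption (Section IV-A). The two rates agree up to a constant when $N\ge\ln\chi$. For smaller $N$ we attain (2) up to subpolynomial factors (Section IV-B). In particular, randomizing over both functions and blocks can be slower than randomizing over blocks alone by a factor of order $B^{1/4}$.

## II. RAPSA with Lazy Momentum

Assume $N\ge2$. Index the $J:=NB$ pairs by $j=(n,b)$. Let $d_j(x)\in\mathbb R^p$ equal $\nabla_bf_n(x)/N$ on block $b$ and zero elsewhere, so that $\nabla F=\sum_jd_j$.

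A *doubly random method* receives a sequence of independent, uniformly distributed pairs. It evaluates $\nabla_bf_n$ for the current pair at one or more points of its choice, and then moves to the next pair. An earlier pair becomes available again only when it is redrawn. An evaluation may also return the value of $f_n$. Memory, computation and private randomness are unrestricted. A method with $I$ processors is a special case, since the draws of one iteration can be placed in any order.

Write $\Phi(x):=F(x)-F(x^*)$. We denote by $\mathcal C(\epsilon)$ the smallest worst-case expected number of evaluations with which a doubly random method outputs $\hat x$ satisfying $\mathbb E\,\Phi(\hat x)\le\epsilon\,\Phi(x^0)$. The worst case is over all block dimensions and all problems that satisfy the assumptions of Section III.

Our method uses $I$ processors and the parameters

$$r:=\frac IJ,\quad \pi:=\frac r{32},\quad h:=\Big(\frac{m^2}{3LR}\Big)^{1/4},\quad \alpha:=\pi h(1-h),\quad \gamma:=\frac{\pi h^2}m,\quad \rho:=\frac{\pi h}2 .$$

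It keeps an iterate $x$, a snapshot $w$, and a running average $y$ of the snapshots. Let $s_j$ be the corresponding running average of the values of $d_j$ at the snapshots. The momentum variable is

$$z:=y-\frac1m\sum_js_j .$$

The method does not know $d_j(w)$ and $s_j$ for pairs that have not been drawn recently, so it stores predictions $\hat d_j$ and $\hat s_j$. Initially $x=w=y=x^0$, $s_j=\hat s_j=0$ and $\hat d_j=d_j(x^0)$. The values $d_j(x^0)$ are obtained by drawing until every pair has appeared. One iteration has four steps.

1. With $\hat\phi_j:=\gamma\hat d_j+(\alpha/m)\hat s_j$, form the common query point
$$u=\frac{x+\alpha y+\pi w-\sum_j\hat\phi_j}{1+\alpha+\pi}. \tag{3}$$

2. Processor $i$ draws a pair $j=j_i$. It evaluates $d_j$ at $u$ and at the snapshots taken since $j$ was last drawn, which gives it $d_j(w)$ and $s_j$. The iterate becomes
$$x\leftarrow u-\frac1{(1+\rho)r}\sum_{i=1}^I\xi_{j_i},\qquad \xi_j:=\gamma d_j(u)+\frac\alpha ms_j-\hat\phi_j. \tag{4}$$

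3. For the pairs drawn, set $\hat d_j\leftarrow d_j(w)$ and $\hat s_j\leftarrow s_j$.

4. With probability $\pi$, independently of everything else, take a snapshot. That is, set $w\leftarrow u$ and $y\leftarrow(1-h)y+hu$, and for all $j$ set
$$\hat s_j\leftarrow(1-h)\hat s_j+h\hat d_j,\qquad s_j\leftarrow(1-h)s_j+hd_j(u). \tag{5}$$
The computation of $s_j$ is deferred until $j$ is next drawn.

The pull toward $w$ is the negative momentum of [9], the random snapshot times follow [16], and the table follows [8], [14]. Updating momentum only once per epoch also appears in [17], [18]. The feature we exploit is that $z$ is a combination of snapshots and their *exact* gradients. Sampling noise is added only to $x$, where its effect is governed by the block constant $L$.

## III. Convergence Analysis

We work under the following assumptions.

**Assumption 1.** The functions $f_n$ are convex and differentiable, and $F$ is $m$-strongly convex.

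**Assumption 2.** The gradient $\nabla F$ is $M$-Lipschitz. For all $x$ and all $\Delta$ supported on one block,
$$F(x+\Delta)\le F(x)+\langle\nabla F(x),\Delta\rangle+\tfrac L2\|\Delta\|^2. \tag{6}$$

**Assumption 3.** Each gradient $\nabla f_n$ is $NR$-Lipschitz.

Throughout, the constants satisfy
$$2m\le L\le R\le M\le\min\{BL,NR\}.$$
By convexity, the last two inequalities always hold for the smallest valid constants. The restrictions are therefore only $\kappa\ge2$ and $\chi\ge1$.

Let $D(x,x'):=F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle$, and write $D_H$ for the same expression with a function $H$ in place of $F$. A convex $H$ with $\Lambda$-Lipschitz gradient satisfies $\|\nabla H(x)-\nabla H(x')\|^2\le2\Lambda D_H(x,x')$ [19, Theorem 2.1.5]. Applying this to the $f_n$ and to $F$ gives

$$\sum_j\|d_j(x)-d_j(x')\|^2\le2R\,D(x,x'),\qquad\|\nabla F(x)-\nabla F(x')\|^2\le2M\,D(x,x'). \tag{7}$$

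For a family $\xi=(\xi_j)$ of vectors, define the Euclidean norm
$$\|\xi\|_\star^2:=\sum_j\|\xi_j\|^2+\frac R{2M}\Big\|\sum_j\xi_j\Big\|^2 .$$
We begin with a bound on one parallel update, in the spirit of the overapproximations of [5].

**Lemma 1.** *Suppose $r\le LR/M^2$. Let each $\xi_j$ be supported on the block of $j$, and let $j_1,\dots,j_I$ be independent uniform pairs. Then*
$$\mathbb E\,F\Big(u-\frac1r\sum_i\xi_{j_i}\Big)\le F(u)-\Big\langle\nabla F(u),\sum_j\xi_j\Big\rangle+\frac{4L}r\|\xi\|_\star^2 .$$

*Proof.* See Appendix A.

The errors of the stored predictions are $\psi_j:=d_j(w)-\hat d_j$ and $\psi'_j:=(s_j-\hat s_j)/h$. Put $\Psi:=\|\psi\|_\star^2+\|\psi'\|_\star^2$ and

$$V:=(1+\rho)\Phi(x)+\Big(1+\frac h2\Big)\Phi(w)+\frac m2\|z-x^*\|^2+\frac{\Psi}{24R}.$$

Let $V^t$ be its value after $t$ iterations, and let $\mathcal F^t$ be the history up to that time.

**Proposition 1.** *If Assumptions 1–3 hold and $r\le LR/M^2$, the method (3)–(5) satisfies*
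$$\mathbb E[V^{t+1}\mid\mathcal F^t]\le(1-\pi h/3)\,V^t .$$

*Proof.* See Appendix B.

Iterating this contraction gives our first theorem.

**Theorem 1.** *If Assumptions 1–3 hold and $I\le NB\cdot LR/M^2$, the method (3)–(5) satisfies*
$$\mathbb E\,\Phi(x^t)\le4\Big(1-\frac{I}{127\,NB\sqrt\kappa\,\chi^{1/4}}\Big)^t\,\Phi(x^0).$$
*The choice $I=1$ is always allowed. For $\epsilon\in(0,1)$,*
$$\mathcal C(\epsilon)=O\Big(NB\ln(NB)+NB\sqrt\kappa\,\chi^{1/4}\ln\frac4\epsilon\Big).$$

*Proof.* See Appendix C.

Theorem 1 improves the rate of [15] by $\chi^{1/4}$, with linear speedup in the stated range of $I$. The fourth root has a simple origin. The variance of the updates is proportional to $R$, and its effect on $F$ is proportional to $L$. The negative momentum absorbs the product when $LRh^4/m^2$ is a small constant.

## IV. Optimality Analysis

### A. Lower Bound

We first give a bound that depends only on the order in which the pairs are read. Fix an integer $1\le G\le\chi$, and form $C:=\lfloor B/G\rfloor$ disjoint groups of $G$ blocks.

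A *window* is a run of consecutive evaluations. If it pairs block $b$ with $k_b$ distinct functions, its *exposure* is

$$\frac1C\sum_{c=1}^C\min\Big\{1,\ \frac G{2\chi}\sum_{b\in c}\frac{k_b}{N-k_b}\Big\}, \tag{8}$$

where $N/0=\infty$. The window is *light* if its exposure is at most $1/2$.

**Proposition 2.** *Let $T,W\ge1$ be integers. Consider any randomized algorithm, choosing its pairs and query points in any way. Suppose that on every problem, with probability at least $1/2$, it stops within $T$ evaluations that can be cut into at most $W$ light windows. Then on some quadratic problem satisfying Assumptions 1–3,*
$$\mathbb E\,\Phi(\hat x)\ge\frac1{64}\exp\Big(-\frac{24W}{\sqrt{\kappa G}}\Big)\Phi(x^0).$$

*Proof.* See Appendix D.

The hard problem is Nesterov's chain [19] with each link spread over $G$ blocks, which makes the chain $G$ times stiffer than any one block. Each function reveals the next direction of the chain plus a large mask. As in additive secret sharing, the masks on a block cancel only when all $N$ functions are combined. A tensor product construction, using the creation operators of Fock space [20], makes uncancelled masks compound from one link to the next.

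A fraction $\tau$ of a random pass is typically light when $G\tau^N$ and $G^2\tau/\chi$ are small. Balancing these two conditions gives the exponent in (2).

**Theorem 2.** *There are absolute constants $c,\epsilon_0>0$ such that, for all $N\ge2$ and $\epsilon\le\epsilon_0$,*
$$\mathcal C(\epsilon)\ge c\,NB\sqrt\kappa\,\chi^{a_N}\ln\frac1\epsilon .$$
*Moreover, consider methods that in each iteration draw a fresh uniform set of $I\le B$ distinct blocks and evaluate $S$ functions on each, where $S\le N/(4\log_2 2B)$. The functions may be selected in any way, and full gradients may be computed at any time at cost $NB$. These methods obey the same bound with $\chi^{1/4}$ in place of $\chi^{a_N}$.*

*Proof.* See Appendix E.

The second statement covers the sampling scheme of [1], with its mini-batches and distinct blocks, as well as the schemes of [12], [15].

Since $a_N=\frac14-\frac3{8N-4}$, we have $\chi^{a_N}\ge e^{-1/2}\chi^{1/4}$ whenever $N\ge\ln\chi$. In that case Theorems 1 and 2 give

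$$\mathcal C(\epsilon)=\Theta\Big(NB\,\frac{(LR)^{1/4}}{\sqrt m}\,\ln\frac1\epsilon\Big)\qquad\text{for }\epsilon\le\min\{\epsilon_0,1/(NB)\}.$$

### B. Few Functions

Small $N$ describes a few workers, each of which holds a shard of the data and chooses blocks without a shared seed. Independent draws then complete some blocks by coincidence, well before a pass is over. These coincidences are enough to reach the lower bound.

**Theorem 3.** *For every $\beta>0$ there is a constant $c_\beta$, depending only on $\beta$, such that for all $N\ge2$ and $\epsilon\in(0,1)$,*
$$\mathcal C(\epsilon)\le c_\beta\,NB\sqrt\kappa\,\chi^{a_N+\beta}\,\ln^5(NB\kappa)\,\ln\frac2\epsilon .$$

*Proof.* See Appendix F.

The method nests accelerated proximal point iterations [17]. A proximal step of size $\eta$ needs its center to be updated on only a fraction of order $\eta L$ of the blocks. Random draws complete that many blocks in about $(\eta L)^{1/N}$ passes.

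## V. Conclusions

For $\chi\ge1$, doubly random methods need $\sqrt\kappa\,\chi^{(N-2)/(4N-2)}$ passes per digit. This rate is attained up to a constant when $N\ge\ln\chi$, and up to subpolynomial factors otherwise. Earlier doubly random guarantees were polynomially suboptimal in this regime. For $N\ge3$, even the optimal method is polynomially slower than one that reads all functions on a common block.

These results count oracle calls. The method of Section II also stores $O(Np)$ numbers and performs dense vector operations. The lower bound is for unrestricted dimension, and its construction uses a dimension exponential in the length of the chain. We have not determined the complexity in polynomial dimension or for nonconvex $f_n$.

## Appendix

Symbols introduced within a proof are local to that proof.

### A. Proof of Lemma 1

Put $\Delta_i:=-\xi_{j_i}/r$ and $\bar\Delta:=\sum_i\mathbb E\Delta_i=-\sum_j\xi_j$. Then $\sum_i\mathbb E\|\Delta_i\|^2=r^{-1}\sum_j\|\xi_j\|^2$. By convexity,

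$$F\Big(u+\sum_i\Delta_i\Big)\le\frac12F(u+2\bar\Delta)+\frac12F\Big(u+2\sum_i(\Delta_i-\mathbb E\Delta_i)\Big).$$

The first term is at most $\frac12F(u)+\langle\nabla F(u),\bar\Delta\rangle+M\|\bar\Delta\|^2$.

For the second, let $\Delta_i'$ be an independent copy of $\Delta_i$. For any fixed $v$, Jensen's inequality and (6) give

$$\mathbb E F(v+2\Delta_i-2\mathbb E\Delta_i)\le\mathbb EF(v+2\Delta_i-2\Delta_i')\le\frac{\mathbb EF(v+4\Delta_i)+\mathbb EF(v-4\Delta_i')}2\le F(v)+8L\,\mathbb E\|\Delta_i\|^2 .$$

Applying this successively in $i$ bounds the expectation of the second term by $\frac12F(u)+\frac{4L}r\sum_j\|\xi_j\|^2$. The condition on $r$ gives $M\le\frac{4L}r\cdot\frac R{2M}$, and the claim follows. ∎

### B. Proof of Proposition 1

Condition on $\mathcal F^t$, which determines $u$, and mark updated values with a plus sign. Note that $r\le1$ and $h<1$. Put $g:=\nabla F(u)$, $Z:=\frac m2\|z-x^*\|^2$ and $\delta_j:=d_j(u)-d_j(w)$. By (7),

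$$\|\delta\|_\star^2\le3R\,D(w,u). \tag{9}$$

*The iterate.* Since $\alpha h/m=(1-h)\gamma$, we have $\xi_j=\gamma(\delta_j+\psi_j+(1-h)\psi_j')$. Hence

$$\frac{4L}r\|\xi\|_\star^2\le\frac{12L\gamma^2}r\big(\|\delta\|_\star^2+\Psi\big)=\frac\pi{8R}\big(\|\delta\|_\star^2+\Psi\big).$$

Equations (3) and (4) give
$$u-x-\sum_j\xi_j=\alpha(z-u)+\pi(w-u)-\gamma g .$$
Apply Lemma 1 to $\xi/(1+\rho)$ and multiply by $1+\rho$. Then use $\Phi(u)\le\Phi(x)+\langle g,u-x\rangle$ and $\langle g,w-u\rangle=\Phi(w)-\Phi(u)-D(w,u)$. This yields

$$\begin{aligned}(1+\rho)\,\mathbb E\Phi(x^+)\le{}&\Phi(x)+\rho\Phi(u)+\alpha\langle g,z-u\rangle-\gamma\|g\|^2\\&+\pi\big(\Phi(w)-\Phi(u)-D(w,u)\big)+\frac\pi{8R}\big(\|\delta\|_\star^2+\Psi\big).\end{aligned} \tag{10}$$

*The momentum.* A snapshot replaces $z$ by $z':=(1-h)z+hu-(h/m)g$. Expand $\|z'-x^*\|^2$, use convexity of the squared norm, and apply the strong convexity bound $\langle g,u-x^*\rangle\ge\Phi(u)+\frac m2\|u-x^*\|^2$. We obtain

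$$\frac m2\|z'-x^*\|^2\le(1-h)Z-h(1-h)\langle g,z-u\rangle-h\Phi(u)+\frac{h^2}{2m}\|g\|^2. \tag{11}$$

Without a snapshot $z$ is unchanged. Therefore

$$\mathbb EZ^+\le(1-\pi h)Z-\alpha\langle g,z-u\rangle-\pi h\,\Phi(u)+\frac\gamma2\|g\|^2. \tag{12}$$

*The table.* Step 3 sets the errors of the drawn pairs to zero. Let $\sigma_1$ be the probability that a given pair is not drawn, and $\sigma_2$ the probability that neither of two given pairs is drawn. After step 3, the expectation of $\|\psi\|_\star^2$ is

$$\sigma_1\sum_j\|\psi_j\|^2+\frac R{2M}\Big[(\sigma_1-\sigma_2)\sum_j\|\psi_j\|^2+\sigma_2\Big\|\sum_j\psi_j\Big\|^2\Big]\le\frac{1+\sigma_1}2\|\psi\|_\star^2 .$$

Here we used $R\le M$ and $0\le\sigma_1-\sigma_2\le1-\sigma_1$. The same bound holds for $\psi'$. Since $\sigma_1\le e^{-r}\le1-r/2$, step 3 multiplies $\Psi$ by at most $1-8\pi$ in expectation.

A snapshot then maps $(\psi,\psi')$ to $(\psi+\delta,\ (1-h)\psi'+\psi+\delta)$. This takes $\Psi$ to at most $5\Psi+5\|\delta\|_\star^2$. Hence

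$$\mathbb E\Psi^+\le(1+4\pi)(1-8\pi)\Psi+5\pi\|\delta\|_\star^2\le(1-4\pi)\Psi+5\pi\|\delta\|_\star^2. \tag{13}$$

*The sum.* Add (10), (12), $1/(24R)$ times (13), and $1+h/2$ times the identity $\mathbb E\Phi(w^+)=(1-\pi)\Phi(w)+\pi\Phi(u)$.

The inner products cancel, the coefficient of $\Phi(u)$ is zero, and the coefficient of $\|g\|^2$ is negative. The terms in $\delta$ total $\pi\|\delta\|_\star^2/(3R)$, which is at most $\pi D(w,u)$ by (9). What remains is

$$\mathbb EV^+\le\Phi(x)+\Big(1+\frac h2-\frac{\pi h}2\Big)\Phi(w)+(1-\pi h)Z+(1-\pi)\frac\Psi{24R}.$$

Each term is at most $1-\pi h/3$ times the corresponding term of $V$. ∎

### C. Proof of Theorem 1

Initially $\Psi=0$ and $z=x^0$, so $V^0\le4\Phi(x^0)$. Also,
$$\frac{\pi h}3=\frac{r}{96\cdot3^{1/4}\sqrt\kappa\,\chi^{1/4}},\qquad 96\cdot3^{1/4}<127 .$$
Proposition 1 now gives the rate. The choice $I=1$ is allowed because $M^2\le BL\cdot NR$.

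By the coupon collector bound, initialization takes at most $J(1+\ln J)$ evaluations in expectation. Each iteration makes $I$ evaluations at $u$. Each snapshot causes at most $J$ further evaluations, an average of $\pi J=I/32$ per iteration. The bound on $\mathcal C(\epsilon)$ follows. ∎

### D. Proof of Proposition 2

By translation we take $x^0=0$. Put
$$B':=CG\ge B/2,\qquad\lambda:=L/16,\qquad\theta^2:=2N\chi/B'.$$
Let $q\in(0,1)$ solve $(1-q)^2/q=m/(\lambda G)$. Since $(1-q)^2/q\ge\ln^2q$,

$$\ln(1/q)\le4/\sqrt{\kappa G}. \tag{14}$$

Fix $K$ so large that $\sum_{k=3W}^Kq^{2k}\ge q^{6W}/(2(1-q^2))$. Sums over $b$ below run over the $B'$ grouped blocks, and $c$ denotes the group of $b$.

*Step 1: the problem.* Let $E_c$ be the orthogonal sum of a line, spanned by a unit vector $e_c$, and one copy of $\mathbb R^N$ for each $b\in c$. Put $E:=\bigoplus_cE_c$ and $e:=C^{-1/2}\sum_ce_c$.

In the copy belonging to $b$, let $w_{nb}$ be the $n$th basis vector minus $(1/N,\dots,1/N)$. Then $\sum_nw_{nb}=0$, and $\sum_nw_{nb}w_{nb}^\top$ is an orthogonal projection. Define the masked directions

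$$v_{nb}:=e_c/\sqrt C+\theta w_{nb}\in E_c .$$

Let $Y:=\bigoplus_{k=0}^KY_k$, where $Y_k:=E^{\otimes(k+1)}$. We use three kinds of operators on $Y$.

- $\Pi_c$ projects the last tensor factor onto $E_c$.
- $T_v$ maps $y\in Y_k$ to $y\otimes v$ for $k<K$, and vanishes on $Y_K$. Its adjoint $T_v^*$ contracts the last factor with $v$, and vanishes on $Y_0$.
- $\Omega$ multiplies $Y_K$ by $\sqrt{1-q}$ and is the identity on the other levels.

A grouped block ranges over $X_b:=\Pi_cY$, and every other block ranges over $X_b:=\mathbb R$. Let $X$ be the product of these spaces. Let $o_k\in X$ have grouped blocks $e^{\otimes k}\otimes e_c/\sqrt{B'}$ and zero elsewhere. The vectors $o_0,\dots,o_K$ are orthonormal. Define

$$A_nx:=\Omega\sum_b\big(x_b-T^*_{v_{nb}}x_b\big),\qquad f_n(x):=\frac\lambda2\|A_nx\|^2+\frac m2\|x\|^2-\frac m{1-q}\langle o_0,x\rangle .$$

*Step 2: the assumptions.* Assumption 1 is clear. Let $\bar A:=N^{-1}\sum_nA_n$, which is obtained by replacing $v_{nb}$ with $e_c/\sqrt C$. Blocks in different groups lie in orthogonal subspaces of $Y$, so

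$$\Big\|\sum_bx_b\Big\|^2\le G\|x\|^2. \tag{15}$$

By Cauchy–Schwarz, $\|\sum_bT^*_{e_c}x_b\|^2/C\le G\|x\|^2$ as well. Hence $\|\bar A\|^2\le4G$. For the masks,

$$\frac1N\sum_n\|(A_n-\bar A)x\|^2\le\frac{\theta^2B'}N\sum_b\sum_n\|T^*_{w_{nb}}x_b\|^2\le2\chi\|x\|^2. \tag{16}$$

The average of $\|A_nx\|^2$ over $n$ equals $\|\bar Ax\|^2$ plus the left side of (16). This gives the three smoothness bounds.

- The Hessian of $F$ has norm at most $\lambda(4G+2\chi)+m\le R\le M$.
- We have $\|A_n\|^2\le8G+4N\chi\le8N\chi$, so the Hessian of $f_n$ has norm at most $NR/2+m\le NR$.
- If $x$ is supported on one block, then $\|\bar Ax\|^2\le4\|x\|^2$, and the left side of (16) is at most $(\theta^2/N)\|x\|^2\le4\|x\|^2$, because $\chi\le B$. The block constant is thus at most $8\lambda+m\le L$.

*Step 3: the minimizer.* For $x=\sum_k\xi_ko_k$, with the convention $\xi_{K+1}=0$,

$$\sum_bx_b=\sqrt G\sum_k\xi_ke^{\otimes(k+1)},\qquad A_nx=\sqrt G\,\Omega\sum_k(\xi_k-\xi_{k+1})e^{\otimes(k+1)} .$$

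The second expression does not depend on $n$, and $\bar A^*$ maps it back into the span of the $o_k$. Thus $\nabla F$ maps this span into itself, and the span contains $x^*$. On the span, $F$ equals

$$\frac{\lambda G}2\Big[\sum_{k<K}(\xi_k-\xi_{k+1})^2+(1-q)\xi_K^2\Big]+\frac m2\sum_k\xi_k^2-\frac{m\,\xi_0}{1-q}.$$

By the definition of $q$, all partial derivatives vanish at $\xi_k=q^k$. Hence

$$x^*=\sum_kq^ko_k,\qquad\Phi(0)=\frac m{2(1-q)}. \tag{17}$$

*Step 4: what one window reveals.* Fix a sequence of $W$ light windows, allowing empty ones. Let $V_i$ be the span of the $v_{nb}$ over the pairs in window $i$, and write $P_V$ for the orthogonal projection onto a subspace $V$. We claim that

$$\|P_{V_i}e\|^2\le1/2. \tag{18}$$

Consider a group $c$ in which every $k_b<N$. In the copy of $\mathbb R^N$ belonging to $b$, let $\zeta_b$ equal $-1/(\theta\sqrt C)$ on the $k_b$ indices that were read, and $k_b/((N-k_b)\theta\sqrt C)$ on the others. Its entries sum to zero, so $e_c+\sum_{b\in c}\zeta_b$ is orthogonal to $V_i$. Therefore

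$$\|P_{V_i}e_c\|^2\le\sum_{b\in c}\|\zeta_b\|^2=\frac G{2\chi}\sum_{b\in c}\frac{k_b}{N-k_b}.$$

For every group we also have $\|P_{V_i}e_c\|\le1$. Since $V_i$ is the orthogonal sum of its intersections with the $E_c$, the quantity $\|P_{V_i}e\|^2$ is at most the exposure (8). This proves (18).

*Step 5: what $W$ windows reveal.* Define subspaces $S(i,k)\subseteq Y_k$ as follows. Put $S(0,k):=\{0\}$ for all $k$. For $i\ge1$, put $S(i,0):=E$ and

$$S(i,k):=S(i-1,k)+S(i,k-1)\otimes V_i\qquad(k\ge1).$$

These spaces increase with $i$, and induction on $i$ gives $S(i,k)\subseteq S(i,k-1)\otimes E$. Consequently $\mathcal S_i:=\bigoplus_kS(i,k)$ is invariant under $\Omega$, under every $\Pi_c$, under every $T_v^*$, and under $T_v$ for $v\in V_i$.

Let $\mathcal X_i$ be the set of $x\in X$ whose grouped blocks all lie in $\mathcal S_i$. For a grouped block,
$$\nabla_bf_n(x)=\lambda\Pi_c(\mathrm{Id}-T_{v_{nb}})\Omega A_nx+mx_b-\frac m{1-q}(o_0)_b .$$
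It follows that

$$x\in\mathcal X_i\ \text{ and }\ j\text{ in window }i\quad\Longrightarrow\quad d_j(x)\in\mathcal X_i. \tag{19}$$

Next let $P(i,k):=\|P_{S(i,k)}e^{\otimes(k+1)}\|^2$. For $i,k\ge1$, the inclusions above give

$$S(i,k)\subseteq\big[S(i,k-1)\otimes V_i\big]\oplus\big[S(i-1,k-1)\otimes V_i^\perp\big],$$

and this sum is orthogonal. Put $\varrho_i:=\|P_{V_i}e\|^2$. By (18) and monotonicity in $i$,

$$P(i,k)\le\varrho_iP(i,k-1)+(1-\varrho_i)P(i-1,k-1)\le\frac{P(i,k-1)+P(i-1,k-1)}2 .$$

Induction on $k$ yields $P(i,k)\le2^{i-1}(3/4)^k$. In particular, $P(W,k)\le1/2$ for $k\ge3W$.

If $x\in\mathcal X_W$, then $\sum_bx_b\in\mathcal S_W$. So (15) and (17) give

$$\|x-x^*\|^2\ge\sum_kq^{2k}\big(1-P(W,k)\big)\ge\frac{q^{6W}}{8(1-q)}. \tag{20}$$

*Step 6: arbitrary query points.* We use rotational invariance, as in [21], [22]. Let $\ell:=8(T+1)\dim X$, and fix a unit vector $\omega\in\mathbb R^\ell$. Replace $X_b$, $A_n$ and $o_0$ by $X_b\otimes\mathbb R^\ell$, $A_n\otimes\mathrm{Id}$ and $o_0\otimes\omega$. The resulting functions $\tilde f_n$ have the same constants and the same $\Phi(0)$, and the minimizer of their average is $x^*\otimes\omega$.

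Run the algorithm on the functions $\tilde f_n(Ux)$, where $U=\mathrm{diag}(U_b)$ has independent Haar distributed orthogonal blocks. An evaluation at $x$ is answered by computing $U_{b'}x_{b'}$ for every block $b'$, followed by the single product $U_b^\top\nabla_b\tilde f_n(Ux)$. We also compute $U\hat x$ at the end.

Reveal $U_b$ only through these products. At any time they determine $U_b$ on a subspace, whose image we call $Z_b$. By invariance of Haar measure and induction, $U_b$ is conditionally a uniform isometry from the orthogonal complement of that subspace onto $Z_b^\perp$. This has two consequences.

- A product $U_bx_b$ can be generated by projecting a fresh standard Gaussian vector onto $Z_b^\perp$ and rescaling. The new $Z_b$ lies in the span of the old one and this Gaussian vector.
- A product $U_b^\top y$ adds $y$ to $Z_b$.

Draw $T+1$ independent Gaussian vectors for each block in advance. View each of them as $\dim X_b$ rows in $\mathbb R^\ell$, and let $\mathcal G$ be the span of all the rows. The law of $\mathcal G$ is rotation invariant and $\dim\mathcal G\le\ell/8$, so $\mathbb E\|P_{\mathcal G}\omega\|^2\le1/8$. Hence $\|P_{\mathcal G^\perp}\omega\|^2\ge1/2$ with probability at least $3/4$. With probability at least $1/4$, this event and the event in the statement both occur. Assume that they do.

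The Hessians of the $\tilde f_n$ preserve $X\otimes\mathcal G$. By (19) and induction on the evaluations, throughout window $i$ we have
$$\prod_bZ_b\subseteq\mathcal X_i\otimes\omega+X\otimes\mathcal G,$$
where the product is over all blocks. Thus $U\hat x=x'\otimes\omega+x''$ with $x'\in\mathcal X_W$ and $x''\in X\otimes\mathcal G$. Projecting onto $X\otimes\mathcal G^\perp$ and using (17) and (20) gives

$$\Phi(\hat x)\ge\frac m2\|U\hat x-x^*\otimes\omega\|^2\ge\frac m4\|x'-x^*\|^2\ge\frac{q^{6W}}{16}\Phi(0).$$

So $\mathbb E\Phi(\hat x)\ge q^{6W}\Phi(0)/64$ on average over $U$, and hence for some fixed $U$. Inequality (14) completes the proof. ∎

### E. Proof of Theorem 2

Take $G:=\lfloor\chi^{N/(2N-1)}\rfloor$ and $\tau:=G^{-1/N}/10$. Consider $\lfloor\tau J\rfloor$ independent draws. Any $i$ specified distinct pairs all appear among them with probability at most $\tau^i$.

We use the identity
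$$\frac k{N+1-k}=\sum_{i=1}^N\binom ki\Big/\binom Ni .$$
Both sides equal the expected length of the initial run of marked items in a random ordering of $N$ items, $k$ of which are marked. The identity gives $\mathbb E[k_b/(N+1-k_b)]\le\tau/(1-\tau)$.

Also $k/(N-k)\le2k/(N+1-k)$ for $k<N$. Treating separately the event that some block of a group has $k_b=N$, we find that the expected exposure is at most

$$G\tau^N+\frac{G^2\tau}{\chi(1-\tau)}\le\frac1{100}+\frac19<\frac14 .$$

These draws are therefore light with probability at least $1/2$.

Cut the infinite sequence of draws into *cycles*, each consisting of a maximal light run and the draw that ends it. A single pair is light because $G\le\chi$, so a cycle consists of two light windows. The cycle lengths are independent and identically distributed, and each exceeds $\tau J$ with probability at least $1/2$. The expected number of cycles needed to cover $T$ draws is thus at most $2\lceil T/(\tau J)\rceil$.

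Suppose a method reaches accuracy $\epsilon$ with expected cost at most $Q>0$. Apply Markov's inequality to the cost and to the number of cycles. With probability at least $1/2$, the method makes at most $4Q$ evaluations, and these fall in at most $W=16\lceil4Q/(\tau J)\rceil$ light windows. Proposition 2 gives

$$\ln\frac1{64\epsilon}\le\frac{1536\,Q}{\tau J\sqrt{\kappa G}}+384 .$$

Since $\tau\sqrt G=G^{(N-2)/(2N)}/10\ge\chi^{a_N}/(10\sqrt2)$, the first claim follows for a small absolute $\epsilon_0$.

For the second claim take $G:=\lfloor\sqrt\chi\rfloor$. Then any window in which every $k_b\le N/2$ is light. In particular, a single iteration is light.

Put $k:=\lfloor N/(2S)\rfloor\ge\log_22B$. In $t:=\lfloor kB/(6I)\rfloor$ iterations, a given block is drawn at least $k$ times with probability at most
$$\binom tk(I/B)^k\le(e/6)^k\le\frac1{2B}.$$
So $t$ iterations are light with probability at least $1/2$. Form cycles of iterations as above. Each cycle costs at least $(t+1)IS\ge NB/24$ with probability at least $1/2$.

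A full gradient, read one function after another, splits into at most three light windows. Inserting it adds at most four windows, at cost $NB$. The preceding argument therefore applies with $W=O(1+Q/J)$. ∎

### F. Proof of Theorem 3

For a random vector or scalar $X$, write $\|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2}$. We need Nesterov's method with inexact gradients.

**Lemma 2.** *Let $H$ be $1$-strongly convex with $K^2$-Lipschitz gradient, where $K\ge2$, and let $s^*$ be its minimizer. Starting from $x_0=z_0=s_0$, iterate*
$$s_t=\frac{Kx_t+z_t}{K+1},\qquad x_{t+1}=s_t-\frac{g_t}{K^2},\qquad z_{t+1}=\Big(1-\frac1K\Big)z_t+\frac{s_t-g_t}K .$$
*Suppose that, conditionally on the past, $\|g_t-\nabla H(s_t)\|_{L^2}\le\frac18\|s_t-s^*\|+b$. Then*
$$\|s_t-s^*\|_{L^2}\le\sqrt2\,Ke^{-t/(4K)}\|s_0-s^*\|+8b .$$

*Proof.* Let $\Lambda_t:=\big(H(x_t)-H(s^*)+\frac12\|z_t-s^*\|^2\big)^{1/2}$. Then $\Lambda_0\le K\|s_0-s^*\|$ and $\|s_t-s^*\|\le\sqrt2\Lambda_t$.

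Suppose first that $g_t$ is exact. Add (11), with $m=1$ and $h=1/K$, to the descent inequality $H(x_{t+1})\le H(s_t)-\|g_t\|^2/(2K^2)$. Since $(z_t-s_t)/K=s_t-x_t$, convexity gives $\Lambda_{t+1}^2\le(1-1/K)\Lambda_t^2$.

The function $\sqrt{H-H(s^*)}$ is $(K/\sqrt2)$-Lipschitz. An error $\varepsilon$ in $g_t$ therefore changes $\Lambda_{t+1}$ by at most $\|\varepsilon\|/K$. Minkowski's inequality gives
$$\|\Lambda_{t+1}\|_{L^2}\le\Big(1-\frac1{4K}\Big)\|\Lambda_t\|_{L^2}+\frac bK,$$
and iterating proves the lemma. ∎

*Step 1: proximal points.* Let $F_\eta(a):=\min_v\{F(v)+\|v-a\|^2/(2\eta)\}$ be the Moreau envelope. It is convex, and its gradient is $(1/\eta)$-Lipschitz. Define

$$P_\eta(x,y):=\arg\min_v\Big\{F(v)-\langle y,v\rangle+\frac{\|v-x\|^2}{2\eta}\Big\}.$$

The point $p=P_\eta(x,y)$ depends only on $a=x+\eta y$. It satisfies $a=p+\eta\nabla F(p)$ and $\nabla F(p)=\nabla F_\eta(a)$.

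Using $p+\Delta$ as a candidate in the definition of $F_\eta(a+\Delta)$ shows that $F_\eta$ also satisfies (6). For a second such pair $(a',p')$, direct expansion gives
$$D_{F_\eta}(a',a)=D(p',p)+\frac\eta2\|\nabla F(p')-\nabla F(p)\|^2 .$$
Define the pseudometric $\varrho_\eta$ by

$$\varrho_\eta(v,v')^2:=\eta\|\nabla F(v)-\nabla F(v')\|^2+\frac1R\sum_j\|d_j(v)-d_j(v')\|^2 .$$

By (7), $\varrho_\eta(p',p)^2\le2D_{F_\eta}(a',a)$.

*Step 2: sampling by coincidence.* Call a vector *implicit of length $\ell$* if it is a known linear combination of the gradients of $F$ at $\ell\ge1$ known points. Given such a vector $\Delta$ and $q>0$, define $\hat\Delta=\mathrm{Sample}(\Delta,q)$ as follows, with $\tau:=2q^{1/N}$.

- If $\tau>1$, draw until all pairs have appeared and compute $\hat\Delta=\Delta$ exactly.
- Otherwise make a Poisson number of draws, with mean $\tau J$, and evaluate each at the $\ell$ points. Each block is paired with all $N$ functions with probability $q':=(1-e^{-\tau})^N\ge q$, independently across blocks. Set $\hat\Delta_b=\Delta_b/q'$ on these blocks and zero elsewhere.

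In both cases the expected cost is at most $2\ell J(1+\ln J)q^{1/N}$.

The error $\hat\Delta-\Delta$ is a sum of independent centered vectors, each supported on one block. Applying (6) for $F_\eta$ one block at a time gives $\mathbb E\,D_{F_\eta}(a+\hat\Delta,a+\Delta)\le L\|\Delta\|^2/(2q)$. Hence

$$\mathbb E\,\varrho_\eta\big(P_\eta(x+\hat\Delta,y),\,P_\eta(x+\Delta,y)\big)^2\le L\|\Delta\|^2/q. \tag{21}$$

*Step 3: the recursion.* Fix $K\ge2$, to be chosen later, and put
$$\delta:=\frac1{16K^2},\qquad\sigma:=\frac\delta{36K^2},\qquad\eta_i:=\frac{K^{-2i}}L .$$
Let $i_*$ be the least integer $i\ge0$ with $K^{2i}\ge\chi^{N/(2N-1)}$.

For $0\le i\le i_*$ we construct a routine $\mathrm{Solve}_i(x,y)$. Its input is an explicit point $x$ and an implicit vector $y$. Its output is an explicit point $v$ such that

$$\|\nabla F(v)-g\|_{L^2}\le\delta\|g-y\|,\qquad g:=\nabla F(P_{\eta_i}(x,y)). \tag{22}$$

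Let $i<i_*$, and assume (22) at level $i+1$. Write $\eta=\eta_i$ and $\eta'=\eta/K^2$. For a vector $s$, define

$$\Gamma(s):=\nabla F\big(P_{\eta'}(x-\eta(s-y),\,s)\big)=\nabla F_{\eta'}\big(x+\eta y-(\eta-\eta')s\big).$$

The map $\Gamma$ is $(K^2-1)$-Lipschitz. Since $x-\eta(g-y)=P_\eta(x,y)$ and $F$ has gradient $g$ there, $\Gamma(g)=g$. Moreover, $s-\Gamma(s)$ is the gradient of

$$H(s):=\frac12\|s\|^2+\frac{F_{\eta'}(x+\eta y-(\eta-\eta')s)}{\eta-\eta'} .$$

This function is $1$-strongly convex, has $K^2$-Lipschitz gradient, and is minimized at $g$.

Run the iteration of Lemma 2 on $H$ from $s_0=y$, keeping all its iterates implicit. To estimate the gradient at $s=s_t$, compute

$$\hat x:=x+\mathrm{Sample}\big(-\eta(s-y),\ K^2\eta L/\sigma^2\big),\qquad v_t:=\mathrm{Solve}_{i+1}(\hat x,s),$$

and use the implicit vector $g_t:=s-\nabla F(v_t)$.

By (21), the target $\nabla F(P_{\eta'}(\hat x,s))$ of the inner call is within $\sigma\|s-y\|$ of $\Gamma(s)$ in $L^2$. So, conditionally on the past, (22) at level $i+1$ gives

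$$\|\nabla F(v_t)-\Gamma(s)\|_{L^2}\le\delta\|\nabla H(s)\|+2\sigma\|s-y\|\le\frac18\|s-g\|+2\sigma\|g-y\| .$$

Lemma 2 applies with $b=2\sigma\|g-y\|$. Therefore

$$\|\nabla F(v_t)-g\|_{L^2}\le K^2\|s_t-g\|_{L^2}+b\le\big(\sqrt2K^3e^{-t/(4K)}+18K^2\sigma\big)\|g-y\| .$$

For $t=\lceil4K\ln(46K^5)\rceil$ this is at most $\delta\|g-y\|$, and we return $v_t$. The routine makes $T_K:=t+1$ calls to the next level. Implicit lengths grow by at most $T_K$ per level.

*Step 4: the last level.* Write $\eta=\eta_{i_*}$, $\varrho=\varrho_\eta$, $p=P_\eta(x,y)$ and $g=\nabla F(p)$. Note that $\eta M\le B$. The routine works in epochs, starting from the snapshot $w=x$.

In an epoch, let $s:=\nabla F(w)$, kept implicit, and set
$$\hat x:=x+\mathrm{Sample}\big(-\eta(s-y),\ \eta L/\sigma^2\big).$$
Put $\hat p:=P_\eta(\hat x,s)$ and $\hat g:=\nabla F(\hat p)$, so that $\hat x=\hat p+\eta(\hat g-s)$. Since $p=P_\eta(x-\eta(s-y),s)$, inequality (21) gives, conditionally on $w$,

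$$\|\varrho(\hat p,p)\|_{L^2}\le\sigma\sqrt\eta\,\|s-y\|\le\sigma\big(\varrho(w,p)+\sqrt\eta\,\|g-y\|\big). \tag{23}$$

Let $\alpha:=\min\{1/2,\ 1/(256\eta^2JLR)\}$ and $T:=\lceil\alpha^{-1}\ln(128B)\rceil$. From $v_0=\hat x$, make $T$ steps with fresh pairs $j_t$:

$$u_t=(1-\alpha)v_t+\alpha\hat x,\qquad v_{t+1}=u_t-\alpha\eta J\big(d_{j_t}(u_t)-d_{j_t}(w)\big).$$

Let $\Xi(v):=D(v,\hat p)$. Use convexity of $\Xi$, the relation $(1-\alpha)(v_t-u_t)=\alpha(u_t-\hat x)$, and the identity $\langle\nabla\Xi(u_t),u_t-\hat p\rangle=\Xi(u_t)+D(\hat p,u_t)$. They give

$$\Xi(u_t)\le(1-\alpha)\Xi(v_t)-\alpha D(\hat p,u_t)+\alpha\eta\langle\nabla\Xi(u_t),\hat g-s\rangle .$$

By (6), with the expectation taken over $j_t$,

$$\mathbb E\,\Xi(v_{t+1})\le\Xi(u_t)-\alpha\eta\langle\nabla\Xi(u_t),\nabla F(u_t)-s\rangle+\tfrac12\alpha^2\eta^2JLR\,\varrho(u_t,w)^2 .$$

The two inner products add up to $-\alpha\eta\|\nabla F(u_t)-\hat g\|^2$. Use (7) and $\varrho(u_t,w)^2\le2\varrho(u_t,\hat p)^2+2\varrho(w,\hat p)^2$ to obtain

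$$\mathbb E\,\Xi(v_{t+1})\le(1-\alpha)\Xi(v_t)-\frac\alpha4\varrho(u_t,\hat p)^2+\frac\alpha{256}\varrho(w,\hat p)^2. \tag{24}$$

At the start, $\Xi(v_0)\le\frac M2\eta^2\|\hat g-s\|^2\le\frac B2\varrho(w,\hat p)^2$.

Choose the next snapshot $w^+$ to be $u_t$, for $0\le t<T$, with probability proportional to $\alpha(1-\alpha)^{T-1-t}$. These weights sum to at least $1/2$. Multiplying (24) by $(1-\alpha)^{T-1-t}$ and summing gives $\mathbb E\,\varrho(w^+,\hat p)^2\le\varrho(w,\hat p)^2/16$, conditionally on $w$ and $\hat x$. Together with (23), this yields

$$\|\varrho(w^+,p)\|_{L^2}\le\tfrac12\varrho(w,p)+2\sigma\sqrt\eta\,\|g-y\| .$$

For the first snapshot, $\varrho(x,p)^2\le(\eta M^2+M)\|x-p\|^2\le2B^2\eta\|g-y\|^2$. Since $4\sigma\le\delta/2$, the snapshot after $O(\ln(B/\delta))$ epochs satisfies (22).

*Step 5: cost of the recursion.* At the last level, the choice of $i_*$ gives
$$\eta^2LR=(\eta L)^2\chi\le(\eta L)^{1/N},\qquad J(\eta L)^{1/N}\ge K^{-2}.$$
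All implicit lengths are $O_K(\ln J)$. Hence a call at any level $i$, excluding its recursive calls, has expected cost $O_K(JK^{-2i/N}\ln^3J)$.

Choose $K$, depending only on $\beta$, so that $T_K\le K^{1+\beta}$. There are $T_K^i$ calls at level $i$. The expected cost of $\mathrm{Solve}_0$ is therefore

$$O_\beta\Big(J\ln^3J\sum_{i=0}^{i_*}K^{i(1+\beta-2/N)}\Big)=O_\beta\big(J\chi^{a_N+\beta}\ln^3J\big), \tag{25}$$

where we used $K^{i_*}\le K\chi^{N/(4N-2)}$.

*Step 6: minimizing $F$.* The function $H:=(2/m)F_{1/L}$ is $1$-strongly convex, has $2\kappa$-Lipschitz gradient, and is minimized at $x^*$. To estimate $g=\nabla F_{1/L}(a)$ at an explicit point $a$, start from $y_0=0$ and iterate

$$y_{k+1}:=\nabla F\big(\mathrm{Solve}_0(a-y_k/L,\ y_k)\big).$$

Each of these gradients is computed exactly, by drawing until all pairs have appeared. By (22), $\|y_k-g\|_{L^2}\le\delta^k\|g\|$. So $O(\ln\kappa)$ repetitions estimate $\nabla H(a)$ within $\|a-x^*\|/8$ in $L^2$.

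Apply Lemma 2 to $H$ from $x^0$, with $\sqrt{2\kappa}$ in place of $K$ and with $b=0$. We have $\Phi(x)\le\frac{BL}2\|x-x^*\|^2$ and $\|x^0-x^*\|^2\le2\Phi(x^0)/m$. Hence $O(\sqrt\kappa\ln(B\kappa/\epsilon))$ iterations give $\mathbb E\,\Phi\le\epsilon\,\Phi(x^0)$. Multiplying the number of calls to $\mathrm{Solve}_0$ by (25) proves the theorem. ∎

## References

[1] A. Mokhtari, A. Koppel, and A. Ribeiro, "Doubly random parallel stochastic methods for large scale learning," arXiv:1603.06782, 2016.

[2] Yu. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, 2012.

[3] Y. T. Lee and A. Sidford, "Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems," *FOCS*, 2013.

[4] Z. Allen-Zhu, Z. Qu, P. Richtárik, and Y. Yuan, "Even faster accelerated coordinate descent using non-uniform sampling," *ICML*, 2016.

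[5] P. Richtárik and M. Takáč, "Parallel coordinate descent methods for big data optimization," *Math. Program.*, 2016.

[6] F. Hanzely and P. Richtárik, "Accelerated coordinate descent with arbitrary sampling and best rates for minibatches," arXiv:1809.09354.

[7] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NIPS*, 2013.

[8] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," *NIPS*, 2014.

[9] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *J. Mach. Learn. Res.*, 2018.

[10] G. Lan and Y. Zhou, "An optimal randomized incremental gradient method," *Math. Program.*, 2018.

[11] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NIPS*, 2016.

[12] T. Zhao, M. Yu, Y. Wang, R. Arora, and H. Liu, "Accelerated mini-batch randomized block coordinate descent method," *NIPS*, 2014.

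[13] K. Mishchenko, F. Hanzely, and P. Richtárik, "99% of distributed optimization is a waste of time: The issue and how to fix it," arXiv:1901.09437.

[14] F. Hanzely and P. Richtárik, "One method to rule them all: Variance reduction for data, parameters and many new methods," arXiv:1905.11266.

[15] Z. Shen, H. Qian, T. Mu, and C. Zhang, "Accelerated doubly stochastic gradient algorithm for large-scale empirical risk minimization," arXiv:2304.11665.

[16] D. Kovalev, S. Horváth, and P. Richtárik, "Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop," arXiv:1901.08689.

[17] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," *NIPS*, 2015.

[18] Z. Allen-Zhu, "Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization," *ICML*, 2018.

[19] Yu. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

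[20] D. Voiculescu, K. Dykema, and A. Nica, *Free Random Variables*. AMS, 1992.

[21] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," *STOC*, 2018.

[22] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," *FOCS*, 2023.
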